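\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pud}{P_{\mathrm{ud}}}
\newcommand{\Pld}{P_{\mathrm{ld}}}
\newcommand{\Pmld}{P_{\mathrm{mld}}}

\title{A gap theorem for erasure decoding of\\ good linear codes with good duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

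\begin{document}
\maketitle

\begin{abstract}
Chan, Fu and Xiong proved that, in a range of rates, almost every code in the random parity-check matrix ensemble has asymptotically the same erasure error probability as the ensemble average. We study which individual codes behave like the ensemble. Consider any family of linear codes over a fixed field $\F_q$ whose minimum distance and dual distance grow linearly with the length $n$. Its overhead is the number of symbols beyond the dimension that must be received, in random order, before decoding is possible. We prove that the overhead lies between $a_n$ and $b_n$ with vanishing probability whenever $a_n\to\infty$ and $b_n=o(\sqrt n)$. If $q$ is prime, the part of its distribution below this gap is asymptotically a multiple of the distribution for a uniformly random matrix.

Two consequences hold for such families over prime fields. First, a family attains the dispersion of the erasure channel if and only if its overhead has the random matrix limit law. Second, suppose that its error probability is within a constant factor of the ensemble average at one erasure probability for which the rate lies strictly between the critical rate and capacity. Then at every larger erasure probability the ratio tends to $1$, under unambiguous, list and maximum likelihood decoding. The scale $\sqrt n$ is sharp, and the limit law can fail whenever $q$ is not prime.
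\end{abstract}

\section{Introduction}

\subsection{Background}

The $q$-ary erasure channel erases each transmitted symbol independently with probability $\ep$ and delivers the others intact. For a linear code, the outcome of decoding is governed by one integer, the dimension of the subcode supported on the erased positions. Shen and Fu \cite{SF} expressed the error probabilities of \emph{unambiguous decoding}, \emph{list decoding} and \emph{maximum likelihood decoding} through the support weight distributions of the code. These distributions are known for very few codes.

Random codes are much better understood. Let $\R_{m,n}$ be the ensemble of codes defined by a uniformly random $m\times n$ parity-check matrix over $\F_q$. Chan, Fu and Xiong \cite{CFX} found its average error probabilities under the three decoding principles. They also proved, by computing a variance, that in a range of rates the unambiguous error probability of a random member, divided by the average, tends to $1$ with high probability. Thus most codes share one error curve. The argument does not say which codes these are, or what other curves a code can have.

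Results on individual codes usually have a coarser resolution. For binary codes of minimum distance $d$, Tillich and Z\'emor \cite{TZ} showed that the error probability passes from near $0$ to near $1$ in an interval of $\ep$ of length $O(d^{-1/2})$. Didier \cite{Didier} bounded the error probability in terms of generalized Hamming weights. Symmetry \cite{KKMPSU}, or list decodability together with distance \cite{PSW}, can be used to place the transition within $o(n)$ symbols of capacity. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} recently reduced this to $n^{1/2+o(1)}$ symbols for Reed--Muller codes. To attain the channel dispersion \cite{PPV}, a code may waste only $o(\sqrt n)$ symbols. A random code wastes $O(1)$ symbols, with a specific limit distribution.

One would expect many intermediate behaviours between the last two, and many possible distributions of a bounded loss. We show that, for codes with linear distance and linear dual distance, there is no intermediate scale, and that over a prime field there is only one distribution. Universality of this kind is classical for matrices with independent entries \cite{CRR,KK}. In our setting the matrix is fixed, and all the randomness comes from the channel.

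\subsection{Statement of the main results}

Throughout, $q$ is a fixed power of a prime $p$. We consider families $\{C_n\}$ of $[n,k]_q$ codes, where $n$ runs through an infinite set of integers, and we write $m=n-k$. A family is \emph{good} if there is $\delta>0$ such that every $C_n$ has dimension and minimum distance at least $\delta n$. It is \emph{doubly good} if both $\{C_n\}$ and $\{C_n^\perp\}$ are good.

Reveal the coordinates of a codeword of $C$ in uniformly random order, and let $k+X(C)$ be the first time at which they determine the codeword. We call $X(C)\ge0$ the \emph{overhead}. In particular, $\P(X(C)=0)$ is the proportion of $k$-subsets of coordinates that are information sets.

Our first result restricts where the overhead can concentrate.

\begin{theorem}\label{Gap}
Let $\{C_n\}$ be a good family over $\F_q$, and let $J_n$ be an interval of $o(\sqrt n)$ non-negative integers. Then $\P(X(C_n)\in J_n)\to0$ in each of the following cases:
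\begin{enumerate}
\item[(1)] $\liminf\,(\min J_n)/n>0$;
\item[(2)] the family is doubly good and $\min J_n\to\infty$.
\end{enumerate}
\end{theorem}

By (1), a good family whose decoding time fluctuates by $o(\sqrt n)$ must achieve capacity. So at this precision the width of the transition determines its location. By (2), the overhead of a doubly good family avoids every scale strictly between $1$ and $\sqrt n$.

We next identify the distribution below the gap. Put $\Pi_j=\prod_{i=1}^j(1-q^{-i})$ for $0\le j\le\infty$, and for integers $\ell,y\ge0$ define
\begin{equation}\label{wdef}
w(\ell,y)=q^{-\ell y}\frac{\Pi_\infty}{\Pi_\ell\,\Pi_y},\qquad
\gamma(y)=q^{-y}\frac{\Pi_\infty}{\Pi_y}.
\end{equation}
The probability distribution $\gamma$ is the limit law of the overhead of a random code. For $E\subset[n]$, let $C(E)$ be the subcode of $C$ supported in $E$. As in \cite{CFX}, $\lambda_i^{(\ell)}(C)$ denotes the number of $i$-subsets $E$ with $\dim C(E)=\ell$.

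\begin{theorem}\label{Law}
Let $q$ be prime, let $\{C_n\}$ be doubly good, and put $\alpha_n=\P(X(C_n)=0)/\Pi_\infty$. If $D_n=o(\sqrt n)$, then
\begin{equation}\label{law0}
\sum_{y=0}^{D_n}\bigl|\P(X(C_n)=y)-\alpha_n\gamma(y)\bigr|\to0,
\end{equation}
and for every fixed $\ell\ge1$,
\begin{equation}\label{lawl}
\sum_{y=0}^{D_n}\left|\frac{\lambda^{(\ell)}_{m+\ell-y}(C_n)}{\binom{n}{m+\ell-y}}-\alpha_n\,w(\ell,y)\right|\to0.
\end{equation}
\end{theorem}

Nothing is assumed here about the performance, the weight distribution or the symmetries of the codes. Below the gap, the only freedom left to a doubly good family is the number $\alpha_n$.

This leads to a characterization of the families that behave like the ensemble, in the spirit of the theory of quasi-random graphs \cite{CGW}. Let $f_\ell(C,i)$ be the probability that $\dim C(E)>\ell$ for a uniformly random $i$-subset $E$. This is the failure probability of list decoding with list size $q^\ell$ when exactly $i$ symbols are erased. Let $f_\ell(\R_{m,n},i)$ be its ensemble average.

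\begin{theorem}\label{Equiv}
Let $q$ be prime and let $\{C_n\}$ be doubly good. The following are equivalent.
\begin{enumerate}
\item[(a)] There are intervals $J_n$ of $o(\sqrt n)$ integers with $\P(X(C_n)\in J_n)\to1$.
\item[(b)] The proportion of information sets of $C_n$ tends to $\Pi_\infty$ (which is $0.2887\ldots$ for $q=2$).
\item[(c)] For some real number $x$, with $\ep_n=m/n-x/\sqrt n$,
\[\Pud(C_n,\ep_n)-\Pud(\R_{m,n},\ep_n)\to0.\]
\item[(d)] For every fixed $\ell\ge0$,
\[\max_{0\le i\le n}\bigl|f_\ell(C_n,i)-f_\ell(\R_{m,n},i)\bigr|\to0.\]
\end{enumerate}
\end{theorem}

Condition (c) says that the family attains the channel dispersion at one error level, and it cannot detect a loss of $o(\sqrt n)$ symbols. Condition (d) detects the loss of a single symbol. Its case $\ell=0$ says that the law of $X(C_n)$ tends to $\gamma$.

We then turn to fixed $\ep$, where the error probabilities may be exponentially small, and obtain a deterministic counterpart of the concentration theorem of \cite{CFX}.

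\begin{theorem}\label{Ratio}
Let $q$ be prime and let $\{C_n\}$ be doubly good with $k/n\to R$. Suppose that
\begin{equation}\label{range}
\frac{1-\ep_0}{1+(q-1)\ep_0}<R<1-\ep_0
\end{equation}
and that $\Pud(C_n,\ep_0)=O\bigl(\Pud(\R_{m,n},\ep_0)\bigr)$. Then for all fixed $\ep\in(\ep_0,1)$ and $\ell\ge0$,
\begin{equation}\label{ratios}
\frac{\Pud(C_n,\ep)}{\Pud(\R_{m,n},\ep)}\to1,\qquad
\frac{\Pld(C_n,\ell,\ep)}{\Pld(\R_{m,n},\ell,\ep)}\to1,\qquad
\frac{\Pmld(C_n,\ep)}{\Pmld(\R_{m,n},\ep)}\to1.
\end{equation}
\end{theorem}

As a result, first moment bounds alone imply concentration.

\begin{corollary}\label{Ens}
Let $q$ be prime and let $C_n$ be a random $[n,k]_q$ code, with any distribution, where $k/n\to R\in(0,1)$. Suppose there is a constant $K$ such that, for all nonzero $\mathbf x\in\F_q^n$,
\[\P(\mathbf x\in C_n)\le Kq^{-m},\qquad \P(\mathbf x\in C_n^\perp)\le Kq^{-k}.\]
Then \eqref{ratios} holds in probability for every fixed $\ell\ge0$ and $\ep\in(0,1)$ with $R>\frac{1-\ep}{1+(q-1)\ep}$.
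\end{corollary}

This covers uniformly random $[n,k]_q$ codes, and also small ensembles such as the Wozencraft ensemble, which has only $q^{n/2}$ members. It does not give the exponential bound on the exceptional probability obtained in \cite{CFX}.

\begin{remark}
In Section \ref{Examples} we show that the scale $\sqrt n$ is best possible, that $\alpha_n$ can have any limit in $[0,1]$, that Theorem \ref{Gap}(2) fails without the hypothesis on the duals, and that Theorem \ref{Law} fails for every $q$ that is not prime. Our proofs use compactness and give no explicit rate of convergence. They do not apply to families of sublinear distance, such as Reed--Muller codes of constant rate.
\end{remark}

The main task is to show that the last codewords to survive are balanced. Here is the idea for $q=2$. Suppose that decoding often ends in a given window of length $o(\sqrt n)$, with a last surviving word whose density on the erased set is below $1/2$. Stop the process $o(n)$ steps earlier, when the erased set is $F$, and continue it in several independent ways. A second-order Fourier estimate shows that the resulting words have nearly independent supports. Since they are biased, they can be recovered from their differences by a majority vote in each coordinate, followed by minimum distance decoding. But the differences vanish on the linearly many coordinates where all the words equal $1$. So any of these coordinates can be deleted from $F$ and restored from $o(n)$ bits of advice. A random set $F$ does not permit this.

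Several ingredients have precedents. The link between small fluctuations and sensitivity to resampling is the theme of \cite{Cha}. Comparing tuples that differ by a common shift is a device of Croot and Sisask \cite{CS}, and our counting step is an encoding argument similar in style to that of \cite{ALWZ}.

Section \ref{Pre} fixes notation, and Section \ref{Aux} proves three auxiliary results. Theorem \ref{Gap} is proved in Section \ref{PfGap}, Theorem \ref{Law} in Section \ref{PfLaw}, and the remaining statements in Section \ref{PfRest}. Section \ref{Examples} is an appendix of examples, and Section \ref{Concl} concludes.

\section{Preliminaries}\label{Pre}

\subsection{Error probabilities and ensemble averages}

If the set $E$ is erased, the codewords that agree with the received word form a coset of $C(E)$. List decoding with list size $q^\ell$ fails when $\dim C(E)>\ell$, and unambiguous decoding is the case $\ell=0$. Maximum likelihood decoding errs with probability $1-q^{-\dim C(E)}$. Writing $b_\ep(i)=\binom ni\ep^i(1-\ep)^{n-i}$, we therefore have
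\begin{equation}\label{Pform}
\Pld(C,\ell,\ep)=\sum_i f_\ell(C,i)\,b_\ep(i),\qquad
\Pmld(C,\ep)=\sum_i\Bigl[(1-q^{-1})\sum_{j\ge0}q^{-j}f_j(C,i)\Bigr]b_\ep(i),
\end{equation}
and $\Pud(C,\ep)=\Pld(C,0,\ep)$. Each $f_\ell(C,i)$ is non-decreasing in $i$. Putting $\R_{m,n}$ in place of $C$ always denotes the ensemble average.

Let $i=m+\ell-y$ with $\ell\ge0$ and $0\le y\le m$. By the standard count of matrices of given rank (see \cite[Section 3]{CFX}), the kernel of a uniformly random $m\times i$ matrix has dimension $\ell$ with probability
\begin{equation}\label{enslimit}
q^{-\ell y}\frac{\Pi_m\,\Pi_i}{\Pi_y\,\Pi_\ell\,\Pi_{i-\ell}},
\end{equation}
which tends to $w(\ell,y)$ as $m\to\infty$ with $\ell,y$ fixed. A union bound over the nonzero vectors supported in $E$ gives
\begin{equation}\label{union}
f_0(\R_{m,n},i)\le q^{i-m}.
\end{equation}

\subsection{The decoding process}

Let $C$ be an $[n,k]_q$ code of minimum distance $d\ge\delta n$, and let $v_1,\dots,v_n$ be a uniformly random ordering of $[n]$. Define
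\[E_t=[n]\setminus\{v_1,\dots,v_t\},\qquad U_t=C(E_t),\qquad \kappa_t=\dim U_t,\qquad z_t=1-\frac{\#\supp U_t}{\#E_t}\quad(t<n).\]
Here the support of a subspace is the union of the supports of its elements. The dimension drops by one if $v_{t+1}\in\supp U_t$, and stays the same otherwise. Thus $z_t$ is the conditional probability, given the past, that $\kappa_{t+1}=\kappa_t$.

Let $\ell\ge1$. If $\kappa_t=\ell$, then $k-\ell\le t\le n-d$ and $z_t\le1-\delta$. The process leaves level $\ell$ at most once, so for every $t_0$,
\begin{equation}\label{time}
\sum_{t\ge t_0}\P(\kappa_t=\ell\mid E_{t_0})\le1/\delta.
\end{equation}
For $0\le\ell\le k$, let $\tau_\ell=\min\{t:\kappa_t=\ell\}$ and $Y_\ell=\tau_\ell-(k-\ell)$. Then $Y_\ell$ counts the redundant symbols received up to time $\tau_\ell$, and $Y_0=X(C)$.

Finally, let $U$ be any linear code. Call $u,v\in\supp U$ \emph{parallel} if the functionals $\mathbf c\mapsto c_u$ and $\mathbf c\mapsto c_v$ on $U$ are proportional. This partitions $\supp U$ into \emph{parallel classes}, and $\mathcal Q(U)$ denotes the set of classes. For a finite set $F$, we write $\Cov_F$ for covariance with respect to the uniform distribution on $F$.

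\section{Three auxiliary results}\label{Aux}

The first result says that, at any given time, large parallel classes are unlikely to be correlated with a prescribed set.

\begin{lemma}\label{Second}
Let $C$ be a linear code of length $n$, let $A\subset F\subset[n]$, and put $N=\#F$. Let $S$ be a uniformly random $j$-subset of $F$, where $j\ge1$ and $2(j+2)\le N$. Then
\[\E\sum_{Q\in\mathcal Q(C(F\setminus S))}\Cov_{F\setminus S}(\one_Q,\one_A)^2\le\frac7{\sqrt j}.\]
\end{lemma}

\begin{proof}
Write $\kappa(S)=\dim C(F\setminus S)$. For distinct $u,v\in F\setminus S$ and $U=C(F\setminus S)$, we have
\begin{equation}\label{two}
\kappa(S\cup\{u,v\})=\kappa(S)-\one_{\supp U}(u)-\one_{\supp U}(v)+\sum_{Q\in\mathcal Q(U)}\one_Q(u)\one_Q(v).
\end{equation}

Put $h=j+2$ and choose $2h$ distinct elements $u_1^{\pm},\dots,u_h^{\pm}$ of $F$ uniformly at random. For $\sigma\in\{\pm1\}^h$, let $g(\sigma)=\kappa(\{u_1^{\sigma_1},\dots,u_h^{\sigma_h}\})$. Changing one sign changes $g$ by at most $1$, so the variance of $g$ over uniform $\sigma$ is at most $h/4$. By Parseval's identity, the coefficients $\hat g(i,i')=\E_\sigma[g(\sigma)\sigma_i\sigma_{i'}]$ satisfy $\sum_{i<i'}\hat g(i,i')^2\le h/4$. The $h$ pairs are exchangeable, and hence
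\[\E\,\hat g(1,2)^2\le\frac1{2(h-1)}.\]
Let $a_i=\one_A(u_i^+)-\one_A(u_i^-)$. Since $|a_i|\le1$, we get
\begin{equation}\label{coef}
\E\bigl[a_1a_2\,\hat g(1,2)\bigr]\le(2j)^{-1/2}.
\end{equation}

The set $S=\{u_i^{\sigma_i}:i\ge3\}$ is a uniform $j$-subset of $F$. Given $S$, the four elements $u_1^\pm,u_2^\pm$ are uniform among distinct elements of $F\setminus S$. When \eqref{two} is averaged against $\sigma_1\sigma_2$, only its last term remains. So the left side of \eqref{coef} equals $\E\,\Theta$, where
\[\Theta=\frac{a_1a_2}{4}\sum_{Q\in\mathcal Q(C(F\setminus S))}\bigl(\one_Q(u_1^+)-\one_Q(u_1^-)\bigr)\bigl(\one_Q(u_2^+)-\one_Q(u_2^-)\bigr),\qquad|\Theta|\le\tfrac12.\]
If the four elements were independent and uniform in $F\setminus S$, the conditional mean of $\Theta$ would be exactly $\sum_Q\Cov_{F\setminus S}(\one_Q,\one_A)^2$. Independent elements fail to be distinct with probability at most $6/(N-j)\le6/j$. The expectation in the lemma is therefore at most $(2j)^{-1/2}+6/j\le7/\sqrt j$.
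\end{proof}

The second result is the encoding argument. A \emph{pattern} in $\F_q^s$ is a pair $(\bu,\cL)$, where $\bu$ is a nonzero column vector, and $\cL\subset\F_q^s$ contains $\mathbf0$ and meets each coset of $\F_q\bu$ in at most one point.

\begin{lemma}\label{Encode}
Let $C$ have length $n$ and minimum distance $d$, let $(\bu,\cL)$ be a pattern in $\F_q^s$, and let $0<N<n$. Let $\mathcal E$ be the family of $N$-subsets $F\subset[n]$ such that $\dim C(F)\le a$ and some $s\times n$ matrix with rows in $C(F)$ has fewer than $d/2$ columns outside $\cL$ and at least $b$ columns equal to $\bu$. Then
\[\frac{\#\mathcal E}{\binom nN}\le(n+1)\,q^{sa}\left(\frac Nn\right)^b.\]
\end{lemma}

\begin{proof}
Fix a linear map $T:\F_q^s\to\F_q^{s-1}$ with kernel $\F_q\bu$. Call an $s\times n$ matrix \emph{reduced} if its rows lie in $C$ and fewer than $d/2$ of its columns lie outside $\cL$.

A reduced matrix $M$ is determined by $TM$. Indeed, if $M'$ is reduced and $TM'=TM$, then $M-M'=\bu\mathbf c$ for a row vector $\mathbf c$. Since $\bu\ne\mathbf0$, we have $\mathbf c\in C$. Also $c_v=0$ whenever the $v$-th columns of $M$ and $M'$ both lie in $\cL$. So $\mathbf c$ has weight less than $d$, and $\mathbf c=\mathbf0$.

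For each $F\in\mathcal E$, fix a matrix $M_F$ as in the statement, and let $Z_F\subset F$ index its columns equal to $\bu$. Consider the map
\[(F,I)\longmapsto(F\setminus I,\ TM_F),\qquad F\in\mathcal E,\quad I\subset Z_F.\]
It is injective, because $TM_F$ determines $M_F$, hence $Z_F$, and $F=(F\setminus I)\cup Z_F$. The rows of $TM_F$ vanish on $Z_F$. They therefore lie in $C(F\setminus I)$, which has dimension at most $a$. Consequently each subset of $[n]$ occurs as $F\setminus I$ for at most $q^{sa}$ pairs $(F,I)$.

Put $x=N/n$, and give each $G\subset[n]$ the mass $\beta(G)=x^{\#G}(1-x)^{n-\#G}$. These masses sum to $1$, and
\[\sum_{I\subset Z_F}\beta(F\setminus I)=\beta(F)\,x^{-\#Z_F}\ge\beta(F)\,x^{-b}.\]
Summing over $F$ gives $\#\mathcal E\cdot x^N(1-x)^{n-N}\le q^{sa}x^b$. The lemma follows because $\binom nNx^N(1-x)^{n-N}\ge1/(n+1)$.
\end{proof}

The third result produces a pattern. Let
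\[\cZ_\ell=\{p^{-i}: i\in\mathbb Z,\ p^\ell\le p^i\le q^\ell\}.\]
Thus $\max\cZ_\ell=p^{-\ell}$, and $\cZ_\ell=\{q^{-\ell}\}$ when $q$ is prime. Fix $\ell\ge1$ and $\delta,\theta>0$. We call a random vector $\xi\in\F_q^\ell$, or its law, \emph{irregular} if
\begin{equation}\label{irr}
\P(\xi=\mathbf0)\ge q^{-3\ell},\qquad \dist\bigl(\P(\xi=\mathbf0),\cZ_\ell\bigr)\ge\theta,\qquad \P(\varphi(\xi)\ne0)\ge\delta,
\end{equation}
where the last inequality is required for every nonzero $\F_q$-linear functional $\varphi$. A \emph{direction} is a set $\F_q^*\mathbf x$ with $\mathbf x\ne\mathbf0$. The conditions \eqref{irr} are closed, and they depend only on the probabilities of the directions.

We use the theorem of de Finetti and Ryll-Nardzewski \cite[Theorem 1.1]{Kal} in the following form. If an infinite random sequence in a finite set has the same law as each of its subsequences, then there is a random probability distribution $\mu$ such that, given $\mu$, the terms are independent with law $\mu$.

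\begin{lemma}\label{Pattern}
There is an integer $r=r(q,\ell,\delta,\theta)$ with the following property. Let $\xi^1,\dots,\xi^r$ be irregular random vectors on one probability space such that
\[\bigl|\Cov(\one_{\xi^i\in\omega},\one_{\xi^{i'}\in\omega'})\bigr|\le1/r\]
for all $i\ne i'$ and all directions $\omega,\omega'$. Then there are an integer $s\le r$, a pattern $(\bu,\cL)$ in $\F_q^s$ and a linear map $\Lambda:(\F_q^\ell)^r\to\F_q^s$ such that
\[\P\bigl(\Lambda(\xi^1,\dots,\xi^r)\notin\cL\bigr)<\delta/2,\qquad \P\bigl(\Lambda(\xi^1,\dots,\xi^r)=\bu\bigr)>1/r.\]
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $r$.

\textbf{Step 1: passing to a limit.} Given $h$, partition the set of laws on $(\F_q^\ell)^h$ into finitely many cells of total variation diameter at most $1/h$. Take a counterexample with $r$ large, and colour each increasing $h$-tuple of indices by the cell containing its joint law. By Ramsey's theorem there is a monochromatic set of $2h$ indices. Keep the vectors with the first $h$ of these indices. Any two of their subsequences of equal length have laws within $1/h$, since both can be extended on the right to $h$-tuples in the monochromatic set.

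Now let $h\to\infty$ along a subsequence for which all finite-dimensional laws converge. We obtain an infinite sequence, again written $\xi^1,\xi^2,\dots$, with the same law as each of its subsequences. Let $\mu$ be the random distribution provided by the theorem above. For every direction $\omega$,
\[\operatorname{Var}\mu(\omega)=\Cov(\one_{\xi^1\in\omega},\one_{\xi^2\in\omega})=0.\]
So $\mu$ almost surely gives each direction the same probability as the law of $\xi^1$ does. Hence $\mu$ is almost surely irregular.

\textbf{Step 2: the periods of $\mu$.} Let $G_\mu=\{\mathbf x:\mu(\cdot+\mathbf x)=\mu\}$. This is an additive subgroup of $\F_q^\ell$, and $G_\mu\subset\supp\mu$ because $\mu(\mathbf0)>0$. Choose a set $B$ of largest size such that $\P(\supp\mu=B)>0$. By \eqref{irr}, $B$ contains $\mathbf0$ and a nonzero vector. We claim that almost surely
\begin{equation}\label{noperiod}
aB\not\subset G_\mu\quad\text{for every }a\in\F_q^*.
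\end{equation}
Almost surely $\#\supp\mu\le\#B$. If also $aB\subset G_\mu$, then $\supp\mu=G_\mu$, so $\mu$ is uniform on $G_\mu$. By the last condition in \eqref{irr}, $G_\mu$ contains an $\F_q$-basis of $\F_q^\ell$. Its order is therefore a power of $p$ between $p^\ell$ and $q^\ell$. This gives $\mu(\mathbf0)\in\cZ_\ell$, contrary to \eqref{irr}, and proves the claim.

\textbf{Step 3: the pattern.} Given $\mu$, the differences $\xi^{2i-1}-\xi^{2i}$ are independent with law $\tilde\mu(\mathbf x)=\sum_{\mathbf y}\mu(\mathbf y)\mu(\mathbf y+\mathbf x)$. We have
\begin{equation}\label{mode}
\tilde\mu(\mathbf0)-\tilde\mu(\mathbf x)=\frac12\sum_{\mathbf y}\bigl(\mu(\mathbf y)-\mu(\mathbf y+\mathbf x)\bigr)^2\ge0,
\end{equation}
with equality only for $\mathbf x\in G_\mu$.

For a positive integer $M$, put $s=\ell M\#B$, and view vectors in $\F_q^s$ as sequences of $M\#B$ blocks from $\F_q^\ell$. Let $\Xi$ be the random vector whose $i$-th block is $\xi^{2i-1}-\xi^{2i}$. Let $\bu\ne\mathbf0$ be a vector in which each element of $B$ occurs as a block $M$ times. Let $\cL$ consist of the vectors $\mathbf y$ that have strictly more zero blocks than $\mathbf y+a\bu$ for every $a\in\F_q^*$. Then $(\bu,\cL)$ is a pattern.

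Given $\mu$, the number of zero blocks of $\Xi+a\bu$, divided by $M$, tends in probability to $\sum_{\mathbf x\in B}\tilde\mu(-a\mathbf x)$ as $M\to\infty$. By \eqref{noperiod} and \eqref{mode}, this limit is almost surely strictly largest at $a=0$. By bounded convergence we can fix $M$ such that $\P(\Xi\notin\cL)<\delta/2$. On the event $\supp\mu=B$, we have $\tilde\mu(\mathbf x)\ge\mu(\mathbf0)\mu(\mathbf x)>0$ for all $\mathbf x\in B$. Hence $\P(\Xi=\bu)>0$.

These two strict inequalities involve only finitely many terms of the sequence. For large $h$ in our subsequence, they therefore hold for the vectors kept in Step 1, with the second probability bounded away from zero. Since the corresponding $r$ tends to infinity, those vectors cannot come from a counterexample.
\end{proof}

\section{Proof of Theorem \ref{Gap}}\label{PfGap}

\subsection{The support of the surviving subcode}

The three lemmas combine to give the following statement, on which all our theorems rest.

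\begin{proposition}\label{Key}
Let $\{C_n\}$ be a good family over $\F_q$, let $\ell\ge1$ be fixed, and let $J=J_n$ be an interval of $o(\sqrt n)$ integers. Then
\[\sum_{t\in J}\E\bigl[\dist(z_t,\cZ_\ell)\,\one_{\kappa_t=\ell}\bigr]\to0.\]
\end{proposition}

\begin{proof}
Suppose not. By \eqref{time}, there are $\theta,\eta>0$ such that, along a subsequence,
\begin{equation}\label{contra}
\sum_{t\in J}\P\bigl(\kappa_t=\ell,\ \dist(z_t,\cZ_\ell)\ge2\theta\bigr)\ge3\eta.
\end{equation}
We may assume $J\subset[k-\ell,n-d]$. Put
\[D=\#J,\qquad j=\lceil D\sqrt n\,\rceil,\qquad t_0=\min J-j,\qquad F=E_{t_0},\qquad N=n-t_0.\]
Then $D/\sqrt j\to0$ and $j/n\to0$. This is where we need $D=o(\sqrt n)$. For large $n$ we also have $D+\ell\le j$ and $\delta n\le N\le(1-\delta/2)n$. The set $F$ is a uniform $N$-subset of $[n]$. If $\kappa_t=\ell$ for some $t\in J$, then
\begin{equation}\label{smalldim}
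\dim C(F)\le\ell+j+D\le2j.
\end{equation}

\textbf{Step 1: many sets $F$ carry irregular subcodes.} Fix a generator matrix for each $\ell$-dimensional subcode $U$ of $C_n$. For $U\subset C(F)$, let $\xi^U\in\F_q^\ell$ be the column of this matrix at a uniformly random position of $F$. We use the same position for all $U$.

The last condition in \eqref{irr} holds for every $\xi^U$, since $d\ge\delta n$. If $U=U_t$ with $t\in J$, then $\P(\xi^U=\mathbf0)$ differs from $z_t$ by at most $2j/N$. So the second condition holds for the subcodes counted in \eqref{contra}.

For the first condition, fix $F$ satisfying \eqref{smalldim}. There are at most $q^{2j\ell}$ choices of $U$. One with $\P(\xi^U=\mathbf0)<q^{-3\ell}$ vanishes at the next $j$ revealed positions with probability at most $q^{-3j\ell}$. Such subcodes thus contribute at most $Dq^{-j\ell}=o(1)$ to \eqref{contra}.

Define a measure on the $\ell$-dimensional subcodes $U\subset C(F)$ with $\xi^U$ irregular by
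\[\nu_F(U)=\sum_{t\in J}\P(U_t=U\mid F).\]
Its total mass $|\nu_F|$ is at most $1/\delta$ by \eqref{time}, and $\E|\nu_F|\ge2\eta$ for large $n$. Call $F$ \emph{rich} if $|\nu_F|\ge\eta$. Every rich set satisfies \eqref{smalldim}, and
\begin{equation}\label{rich}
\P(F\text{ is rich})\ge\eta\delta.
\end{equation}

\textbf{Step 2: nearly independent subcodes.} Fix a rich $F$ and a set $A\subset F$. For $t\in J$, the set $F\setminus E_t$ is a uniform subset of $F$ of size $t-t_0\in[j,2j]$, so Lemma \ref{Second} applies. Replacing $E_t$ by $F$ changes a covariance of two indicators by at most $6j/N$. An $\ell$-dimensional code has fewer than $q^\ell$ parallel classes. Summing over $t\in J$, we find
\[\sum_U\nu_F(U)\sum_{Q\in\mathcal Q(U)}\Cov_F(\one_Q,\one_A)^2\le\frac{14D}{\sqrt j}+\frac{2q^\ell}{\delta}\Bigl(\frac{6j}N\Bigr)^2=:\beta_n.\]
Here $\beta_n\to0$, and $\beta_n$ does not depend on $F$ or $A$.

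Let $r$ be given by Lemma \ref{Pattern}, and draw $U^1,\dots,U^r$ independently from $\nu_F/|\nu_F|$. Taking for $A$ each parallel class of one of these subcodes, we obtain
\[\E\sum_{i<i'}\ \sum_{Q\in\mathcal Q(U^i)}\ \sum_{Q'\in\mathcal Q(U^{i'})}\Cov_F(\one_Q,\one_{Q'})^2\le\frac{r^2q^\ell\beta_n}{\eta}.\]
For large $n$ the right side is less than $r^{-2}$. So for some choice of $U^1,\dots,U^r$, all these covariances have absolute value at most $1/r$. The parallel classes of $U$ are precisely the nonempty events $\{\xi^U\in\omega\}$, where $\omega$ is a direction. Hence $\xi^{U^1},\dots,\xi^{U^r}$ satisfy the hypotheses of Lemma \ref{Pattern}.

\textbf{Step 3: rich sets are rare.} Let $s$, $(\bu,\cL)$ and $\Lambda$ be as in that lemma. Stack the generator matrices of $U^1,\dots,U^r$ and apply $\Lambda$ to every column. The resulting $s\times n$ matrix has rows in $C(F)$. Its columns outside $F$ are zero, and so lie in $\cL$. It thus has fewer than $\delta N/2\le d/2$ columns outside $\cL$, and at least $N/r\ge\delta n/r$ columns equal to $\bu$.

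The number of patterns with $s\le r$ does not depend on $n$. Applying Lemma \ref{Encode} to each of them, with $a=2j$, gives
\[\P(F\text{ is rich})=O\Bigl(n\,q^{2rj}(1-\delta/2)^{\delta n/r}\Bigr).\]
This tends to zero because $j=o(n)$, contradicting \eqref{rich}.
\end{proof}

\subsection{Completion of the proof}

For $\ell\ge0$, let $\pi_\ell(y)=\P(Y_\ell=y)$. For $\ell\ge1$ and $t=k-\ell+y$, let
\[a_\ell(y)=\P(\kappa_t=\ell),\qquad s_\ell(y)=\P(\kappa_t=\kappa_{t+1}=\ell)=\E\bigl[z_t\one_{\kappa_t=\ell}\bigr].\]
We regard these as functions on $\mathbb Z$, equal to zero when $t$ is out of range. They all vanish for $y<0$.

Fix $L\ge1$ and $y\ge1$, and put $t=k-L+y$ and $S=\{v_1,\dots,v_t\}$. If $\kappa_t=L$, then
\[\dim C_n^\perp(S)=t-(k-L)=y.\]
The support of $C_n^\perp(S)$ then has at least $\max\{y,d^\perp\}$ elements, where $d^\perp$ is the dual distance. Given $S$, the element $v_t$ is uniform in $S$. Moreover $\kappa_{t-1}=\kappa_t$ exactly when $v_t\in\supp C_n^\perp(S)$. Since $\pi_L\le a_L$, we conclude that
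\begin{equation}\label{back}
\frac{\max\{y,d^\perp\}}{n}\,\pi_L(y)\le s_L(y-1)\qquad(y\ge1).
\end{equation}
On the other hand, Proposition \ref{Key} and \eqref{time} show that, for any intervals $I_n$ of $o(\sqrt n)$ integers,
\begin{equation}\label{stall}
\sum_{y\in I_n}s_L(y-1)\le\frac{p^{-L}}{\delta}+o(1).
\end{equation}

Now let $J_n$ be as in Theorem \ref{Gap}. Put $K_n=\min\{\frac12\min J_n,\,n^{1/4}\}$, which tends to infinity, and let $I_n$ be the set of integers in $[\min J_n-K_n,\ \max J_n]$. In both cases of the theorem there is $\delta'>0$ such that, for large $n$, every $y\in I_n$ satisfies $y\ge1$ and $\max\{y,d^\perp\}\ge\delta'n$.

We have $0\le X(C_n)-Y_L\le\tau_0-\tau_L$, and $\E[\tau_0-\tau_L]\le L/\delta$ by \eqref{time}. Markov's inequality, \eqref{back} and \eqref{stall} give
\[\P(X(C_n)\in J_n)\le\frac{L}{\delta K_n}+\sum_{y\in I_n}\pi_L(y)\le\frac{p^{-L}}{\delta\delta'}+o(1).\]
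Since $L$ is arbitrary, Theorem \ref{Gap} follows. \qed

\section{Proof of Theorem \ref{Law}}\label{PfLaw}

Choose $\delta\in(0,1)$ with $k,d,d^\perp\ge\delta n$. For a function $g$ on $\mathbb Z$, define
\[\|g\|=\sup_{x\in\mathbb Z}\ \sum_{y=x}^{x+D_n}|g(y)|.\]
This norm is invariant under translation, so convolution with a probability distribution does not increase it.

Let $\gamma_\ell(y)=(1-q^{-\ell})q^{-\ell y}$, $y\ge0$, be the geometric distribution, and let $\Gamma_\ell=\gamma_{\ell+1}*\gamma_{\ell+2}*\cdots$. Euler's identity $\prod_{i\ge0}(1-xq^{-i})^{-1}=\sum_{y\ge0}x^y/\Pi_y$, valid for $|x|<1$, gives
\[\Gamma_\ell(y)=q^{-(\ell+1)y}\frac{\Pi_\infty}{\Pi_\ell\,\Pi_y}.\]
In particular,
\begin{equation}\label{Gamma}
\Gamma_0=\gamma,\qquad \Gamma_{\ell-1}=(1-q^{-\ell})\,w(\ell,\cdot)\quad(\ell\ge1).
\end{equation}

Fix $\ell\ge1$ and put $e_\ell=s_\ell-q^{-\ell}a_\ell$. As $q$ is prime, $\cZ_\ell=\{q^{-\ell}\}$. Proposition \ref{Key} holds for every sequence of intervals of $D_n+1$ integers, so $\|e_\ell\|\to0$. Splitting the event $\kappa_t=\ell$ according to the previous step, and then according to the next step, gives
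\[a_\ell(y)=\pi_\ell(y)+s_\ell(y-1),\qquad a_\ell(y)=\pi_{\ell-1}(y)+s_\ell(y).\]
The first identity reads $a_\ell(y)-q^{-\ell}a_\ell(y-1)=\pi_\ell(y)+e_\ell(y-1)$. Solving this recursion and using the second identity, we obtain
\begin{equation}\label{rec}
\pi_{\ell-1}+e_\ell=(1-q^{-\ell})\,a_\ell=\gamma_\ell*\bigl(\pi_\ell+e_\ell(\cdot-1)\bigr).
\end{equation}
Thus $\|\pi_{\ell-1}-\gamma_\ell*\pi_\ell\|\to0$. By iteration, for fixed $0\le\ell<L$,
\begin{equation}\label{conv}
\|\pi_\ell-\gamma_{\ell+1}*\cdots*\gamma_L*\pi_L\|\to0.
\end{equation}

We now use the dual distance. By \eqref{back} and \eqref{stall}, the restriction of $\pi_L$ to $y\ge1$ has norm at most $q^{-L}/\delta^2+o(1)$. Also, the $\ell^1$ distance between $\gamma_{\ell+1}*\cdots*\gamma_L$ and $\Gamma_\ell$ is at most $2\sum_{i>L}q^{-i}\le2q^{-L}$. Hence \eqref{conv} yields
\begin{equation}\label{near}
\|\pi_\ell-\pi_L(0)\,\Gamma_\ell\|\le3q^{-L}/\delta^2+o(1).
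\end{equation}
Taking $\ell=0$ and evaluating at $y=0$, we get
\[\Pi_\infty\,|\alpha_n-\pi_L(0)|\le3q^{-L}/\delta^2+o(1).\]
We substitute this in \eqref{near}, let $n\to\infty$, and then let $L\to\infty$. The result is
\[\|\pi_\ell-\alpha_n\Gamma_\ell\|\to0\qquad\text{for every fixed }\ell\ge0.\]
For $\ell=0$ this implies \eqref{law0}. Together with \eqref{Gamma} and \eqref{rec}, it also gives $\|a_\ell-\alpha_nw(\ell,\cdot)\|\to0$ for $\ell\ge1$.Finally, $E_{k-\ell+y}$ is a uniform subset of size $m+\ell-y$, so $a_\ell(y)=\lambda^{(\ell)}_{m+\ell-y}(C_n)/\binom n{m+\ell-y}$. This proves \eqref{lawl}. \qed

\section{Proofs of Theorems \ref{Equiv} and \ref{Ratio}}\label{PfRest}

\subsection{Proof of Theorem \ref{Equiv}}

\textbf{(a) implies (b).} We may assume that $J_n$ consists of non-negative integers. Theorem \ref{Gap}(2), applied to subsequences, shows that $\min J_n$ is bounded. So $\P(X(C_n)\le D_n)\to1$ for some $D_n\to\infty$ with $D_n=o(\sqrt n)$. By \eqref{law0}, this probability is $\alpha_n+o(1)$. Hence $\alpha_n\to1$.

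\textbf{(b) implies (d).} Set $w(j,y)=0$ for $y<0$, and note that $\sum_{y=0}^g\gamma(y)=w(0,g)$. For each fixed integer $g$, Theorem \ref{Law} gives
\[1-f_\ell(C_n,m-g)=\P(\kappa_{k+g}\le\ell)\to\sum_{j=0}^{\ell}w(j,g+j).\]
By \eqref{enslimit}, $1-f_\ell(\R_{m,n},m-g)$ has the same limit. Both functions of $g$ are non-decreasing, are bounded by $1$, and vanish for $g<-\ell$. Their common limit tends to $1$ as $g\to\infty$. The convergence is therefore uniform in $g$.

\textbf{(d) implies (c).} This is immediate from \eqref{Pform}.

\textbf{(c) implies (a).} Let $Z$ be binomial with parameters $n$ and $1-\ep_n$, independent of $X(C_n)$. It has mean $k+x\sqrt n$ and variance of order $n$. We have $\Pud(C_n,\ep_n)=\P(Z<k+X(C_n))$, while \eqref{union} gives
\[\Pud(\R_{m,n},\ep_n)\le\P(Z<k)+\sum_{g\ge0}q^{-g}\,\P(Z=k+g)=\P(Z<k)+o(1).\]
So for each fixed $c>0$, condition (c) forces
\[\P(X(C_n)>c\sqrt n)\ \P(k\le Z\le k+c\sqrt n)\to0.\]
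By the central limit theorem, the second factor is bounded away from zero for large $n$. Hence $X(C_n)/\sqrt n\to0$ in probability, which gives (a). \qed

\subsection{Proof of Theorem \ref{Ratio}}

The quotient
\[\frac{b_{\ep_0}(i-1)}{b_{\ep_0}(i)}=\frac{i(1-\ep_0)}{(n-i+1)\ep_0}\]
increases with $i$. For $i=m+O(1)$ it tends to $u=\frac{(1-R)(1-\ep_0)}{R\ep_0}$, and \eqref{range} is equivalent to $1<u<q$. Comparing with a geometric series on each side of $i=m$, we get
\begin{equation}\label{geom}
\sum_i\min\{1,q^{i-m}\}\,b_{\ep_0}(i)=O\bigl(b_{\ep_0}(m)\bigr).
\end{equation}
By \eqref{union} and the hypothesis, there is thus a constant $K$ such that
\begin{equation}\label{dom}
\sum_if_0(\mathcal C,i)\,b_{\ep_0}(i)\le K\,b_{\ep_0}(m)\qquad\text{for }\mathcal C\in\{C_n,\R_{m,n}\}.
\end{equation}
The term $i=m-g$ shows that $\limsup_n\P(X(C_n)>g)\le Ku^{-g}$ for every $g\ge0$. So condition (a) of Theorem \ref{Equiv} holds, and therefore so does (d).

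Fix one of the three decoders, and let $f_*(\mathcal C,i)$ be the coefficient of $b_\ep(i)$ in its error probability in \eqref{Pform}. Then $f_*\le f_0$, and $f_*$ is non-decreasing in $i$. By (d),
\begin{equation}\label{unif}
\max_i\bigl|f_*(C_n,i)-f_*(\R_{m,n},i)\bigr|\to0.
\end{equation}
By \eqref{enslimit}, $\liminf_nf_*(\R_{m,n},m-g)>0$ for each fixed $g\ge0$. In particular the ensemble error probability is at least $c\,b_\ep(m)$ for some $c>0$ and all large $n$.

Fix $g\ge0$ and split the sums in \eqref{Pform} at $i=m-g$. For $i\ge m-g$, the numbers $f_*(\R_{m,n},i)$ are bounded away from zero. By \eqref{unif}, the ratio of these parts of the two sums tends to $1$.

For the other parts, put $\vartheta=\frac{\ep_0(1-\ep)}{\ep(1-\ep_0)}<1$. Then
\[\frac{b_\ep(i)}{b_\ep(m)}=\vartheta^{\,m-i}\,\frac{b_{\ep_0}(i)}{b_{\ep_0}(m)}.\]
By \eqref{dom}, the terms with $i<m-g$ contribute at most $K\vartheta^gb_\ep(m)$ to either sum. This is at most $K\vartheta^g/c$ times the ensemble error probability. Letting $n\to\infty$ and then $g\to\infty$ proves \eqref{ratios}. \qed

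\subsection{Proof of Corollary \ref{Ens}}

Let $\ep_*$ solve $R=(1-\ep_*)/(1+(q-1)\ep_*)$. Then $\ep_*<\min\{\ep,1-R\}$, and any $\ep_0$ strictly between $\ep_*$ and this minimum satisfies \eqref{range}.

A union bound over vectors of small weight shows that, for some $\delta>0$, both $C_n$ and $C_n^\perp$ have distance at least $\delta n$ with probability $1-o(1)$. Another union bound gives $\E f_0(C_n,i)\le Kq^{i-m}$. By \eqref{geom},
\[\E\,\Pud(C_n,\ep_0)=O\bigl(b_{\ep_0}(m)\bigr)=O\bigl(\Pud(\R_{m,n},\ep_0)\bigr).\]
Given $\eta>0$, Markov's inequality now supplies a constant $K'$ such that, with probability at least $1-\eta$ for large $n$, the distance bounds hold and $\Pud(C_n,\ep_0)\le K'\Pud(\R_{m,n},\ep_0)$. Theorem \ref{Ratio} applies to every sequence of codes with these properties, so \eqref{ratios} holds uniformly over them. Since $\eta$ is arbitrary, the corollary follows. \qed

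\section{Appendix: Examples}\label{Examples}

By the union bound on distances and by \eqref{union}, random parity-check matrices provide, over any field and at any rate in $(0,1)$, doubly good families with
\begin{equation}\label{exist}
\P(X(C_n)\le n^{1/4})\to1.
\end{equation}

\begin{example}[Non-prime fields]
Take such a family over $\F_p$. By Theorem \ref{Equiv}, its overhead has the limit law $\gamma$ for the field $\F_p$. Now extend scalars to $\F_q$, where $q>p$. The ranks of all sets of columns are unchanged, and so are the distance, the dual distance and the overhead. Thus
\[\frac{\P(X(C_n)=1)}{\P(X(C_n)=0)}\to\frac1{p-1},\]
with the denominator bounded away from zero. Formula \eqref{law0} over $\F_q$ would require the limit $1/(q-1)$.
\end{example}

\begin{example}[The dual distance]
Append $\lfloor n^{1/3}\rfloor$ zero coordinates to each code of a doubly good family satisfying \eqref{exist}. The new family is good. With probability $1-o(1)$, a proportion of the new coordinates that is bounded away from zero is revealed among the first $k$ symbols. So for some $c>0$ the overhead lies in $[cn^{1/3},2n^{1/3}]$ with probability $1-o(1)$. Theorem \ref{Gap}(2) therefore fails for families that are only good.
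\end{example}

\begin{example}[The scale $\sqrt n$ and the values of $\alpha_n$]
Let $q$ be prime, let $4\mid n$, and put $m=k=n/2$. Let $H^{(0)}$ be block diagonal, with two independent uniform $(n/4)\times(n/2)$ blocks. For $1\le i\le m$, obtain $H^{(i)}$ from $H^{(i-1)}$ by replacing row $i$ with a fresh uniform vector in $\F_q^n$. Let $C^{(i)}$ be the code with parity-check matrix $H^{(i)}$.

A fixed nonzero vector lies in $C^{(i)}$ with probability at most $q^{-n/4}$. A fixed nontrivial combination of the rows of $H^{(i)}$ is uniform either on one half of the coordinates or on all of them, and at most $2q^{n/4}$ combinations are of the first kind. So the expected number of nontrivial combinations equal to a given vector is at most $3q^{-n/4}$.

By a union bound, we can fix the matrices so that all of them have full rank and all the codes have distance and dual distance at least $\delta n$, for some $\delta>0$. We can also require \eqref{exist} for $C^{(m)}$ and for both summands of $C^{(0)}$.

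Let $Z$ count the positions in the left half among the first $k+g$ revealed. Decoding $C^{(0)}$ requires $k/2\le Z\le k/2+g$, and it succeeds with probability $1-o(1)$ if both inequalities hold with a margin of $n^{1/4}$. For $g=O(\sqrt n)$, the hypergeometric variable $Z$ is asymptotically normal with mean $(k+g)/2$ and variance $n/16$. Hence $X(C^{(0)})/\sqrt n$ converges in law to $|\mathcal N|/2$, where $\mathcal N$ is standard normal. So $o(\sqrt n)$ cannot be replaced by $c\sqrt n$ in Theorem \ref{Gap}(2) or in \eqref{law0}, for any $c>0$.

Write $\alpha^{(i)}$ for the value of $\alpha_n$ at $C^{(i)}$. Then $\alpha^{(0)}\to0$, and $\alpha^{(m)}\to1$ by Theorem \ref{Equiv}. At time $t=k+\lfloor n^{1/4}\rfloor$, Theorem \ref{Law} gives, uniformly in $i$,
\[\P(\kappa_t=0)=\alpha^{(i)}+o(1),\qquad\P(\kappa_t=1)=o(1).\]
Changing one row changes $\kappa_t$ by at most $1$. It follows that $\max_i|\alpha^{(i)}-\alpha^{(i-1)}|\to0$. Every number in $[0,1]$ is therefore the limit of $\alpha_n$ for some doubly good family.
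\end{example}

\section{Conclusion}\label{Concl}

For linear codes over a fixed field whose distance and dual distance are linear in the length, we obtained two results.
\begin{enumerate}
\item[(1)] The overhead avoids all scales strictly between $1$ and $\sqrt n$. Over a prime field, its distribution below this gap is asymptotically a multiple of the random matrix law.
\item[(2)] Over a prime field, attaining the channel dispersion forces the failure probabilities for every number of erasures to agree with those of the random parity-check matrix ensemble up to $o(1)$. Between the critical rate and capacity, matching the ensemble within a constant factor forces the ratio to tend to $1$ on all noisier channels, under all three decoding principles.
\end{enumerate}

Several questions remain. We do not know whether a linear dual distance alone suffices for Theorem \ref{Gap}(2). Over fields that are not prime, we have not classified the limit laws, although Proposition \ref{Key} restricts them. It would also be interesting to know whether, on the binary symmetric channel, a doubly good family that attains the dispersion must attain the optimal third-order term.

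\end{document}
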